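# Buying Hindsight: Stale Prices vs. Latency Racing in Transaction Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** TimeBoost lets a transaction buy an earlier effective timestamp. A trader can therefore watch the market and then pay to be ordered ahead of those who acted before the news. We ask what this does to arbitrage. Our model has one opportunity, whose common value is a public martingale on a finite event tree. Entry is free, and each player sends one sealed, irrevocable transaction with an all-pay bid. When time sells at a constant price $\lambda$, the equilibrium is unique, and nobody trades until the opportunity is worth more than a certain American option on it. For a random walk started at zero, with variance $\sigma^2$ per tick and a long horizon, the counterparty then loses $\sigma^2/(2\lambda)$, up to one step of the walk. Under first-come first-serve it loses at most one step.

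In this model, that loss is the exact cost of deterring a latency race. Consider all score-based policies that reward higher bids, and all their equilibria in which $k$ ticks of extra speed are never worth more than $\lambda k$. Among these, linear TimeBoost starts trading first on every path and has the least expected loss. We also construct the earliest equilibrium for the original bounded boost function, when values do not exceed its parameter $c$.

**Keywords:** Transaction ordering; All-pay auctions; Optimal stopping.

## 1 Introduction

An ordering policy decides who wins an arbitrage opportunity. It also affects when players try to take it, and hence how large it grows. Mamageishvili, Kelkar, Schlegel and Felten [1] proposed TimeBoost, which gives a transaction with timestamp $t$ and bid $b$ the score $\pi(b)-t$. For fixed valuations, they show that total spending does not depend on the cost of producing a score. Making time cheaper then simply moves spending from latency infrastructure to bids.

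In this work the value of the opportunity keeps moving while the players compete. We ask how much arbitrage is *created* by selling time, and whether another policy could deter latency racing at a lower cost.

**Why let the value move?** Two effects appear that fixed valuations cannot show.

1. *Bought time carries information.* A player who pays to recover $k$ ticks has seen $k$ more ticks of the external price than the players it overtakes.
2. *Early players are adversely selected.* They are overtaken when the price moves in their favor, and are left with the trade when it does not.

For example, let an opportunity be worth $1$ now and either $4$ or $-2$, with equal probability, one tick later. Let a tick cost $1$. After good news, late players run an all-pay auction whose highest bid is uniform on $[0,4]$. An early zero bid survives this with probability $1/4$, so it earns $\frac12\cdot\frac14\cdot4-\frac12\cdot2<0$. Everyone waits, and the counterparty loses $2$ on average. Under first-come first-serve (FCFS) it loses $1$.

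### 1.1 Existing Analyses

**Fixed valuations.** Schlegel [2] compares a linear version of TimeBoost with batch auctions. As in [1], valuations do not change during the race. He finds that cheap time raises participation and revenue.

**Moving prices with a given advantage.** The closest works take a speed advantage as given. Moallemi, Pai and Robinson [3] solve a first-price common-value auction in which one bidder moves later, and express that bidder's profit through options. Fritsch et al. [4] study the express-lane auction, a different mechanism also called Timeboost, in which a single advantaged trader gains by waiting. In our setting nobody holds an advantage, every player chooses when to act, and the ordering policy sets the price of acting late.

**Block times.** Budish, Cramton and Shim [5] propose batching as a remedy for latency races. Milionis, Moallemi and Roughgarden [6] compute how arbitrage losses depend on the block time. Jia and Yu [7] study how block speed affects bidding and liquidity. We optimize over all score-based policies, of which batching is one.

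**Ideas we use.** The view of a standing order as an option given to others is due to Copeland and Galai [8]. Leahy [9] showed that competitive entry can occur at the exercise boundary of a single-agent stopping problem. Our bids within a tick extend the many-player limit of the all-pay equilibrium in [10]. For random walks we use a stopping theorem of Darling, Liggett and Taylor [11] and a moment calculation of Kingman [12].

### 1.2 Our contributions

Unless stated otherwise, the results concern the free-entry model of Section 2.

1. **Equilibrium.** We solve linear TimeBoost for every value process and prove uniqueness. We also construct the earliest equilibrium whenever the price of time is log-concave over the relevant bids. This covers the function and normalization used in [1] (Theorem 5).
2. **Cheap time creates arbitrage.** For a random walk far from the horizon, linear TimeBoost leaves the opportunity untouched until it is worth about $\sigma^2/(2\lambda)$ (Proposition 6). For a simple random walk, every smooth concave boost function has a similar no-trade band (Proposition 7).
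3. **Linear TimeBoost is optimal.** If $k$ ticks of speed must never be worth more than $\lambda k$, then no score-based policy starts trading earlier on any path or has a smaller loss (Theorem 9). This holds for every value process.
4. **Robustness.** For a simple random walk, a long horizon and small $\lambda/\sigma$, a loss of order $\sigma^2/\lambda$ remains necessary when speed is deterred only on average (Proposition 11). Linear TimeBoost also forces bids of this order when players may bid repeatedly or cancel (Proposition 12).

## 2 Ordering Policies with a Moving Value

### 2.1 Preliminaries

Time runs in ticks $t=0,\dots,H$. Public information is a filtration $(\mathcal F_t)$ on a finite probability space, with $\mathcal F_0$ trivial and every outcome of positive probability. Here $\mathcal F_t$ is what an ordinary player knows when sending a transaction that receives timestamp $t$. We write $E_t$ and $P_t$ for conditioning on $\mathcal F_t$. Statements about tick $t$ apply at every history.

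The first transaction in the final order takes the opportunity. It receives an $\mathcal F_H$-measurable amount $V$, which a passive counterparty loses. For instance, $V$ may be the external price of an asset minus a standing on-chain quote, so it can be negative. Put $V_t=E_tV$. All other transactions revert, and every transaction pays its bid. Each player sends at most one transaction, cannot withdraw it, and observes no other transactions.

A *policy* is a score $S(t,b)$ that is strictly increasing in $b$. Higher scores go first. By [1], score-based policies are essentially those that satisfy independence of irrelevant transactions.

We model free entry by Poisson bidding. An *entry plan* gives, for each $t$, an $\mathcal F_t$-measurable atomless measure $\mu_t$ on $(0,\infty)$ that is finite away from zero. Given $\mathcal F_H$, the bids at the different ticks form independent Poisson processes with these intensities. Define

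$$G_t(x)=\exp\big(-\mu_t\{b:S(t,b)>x\}\big),\qquad Q_t=G_0\cdots G_t,\qquad Q_{-1}=1.$$

Thus $Q_t(x)$ is the probability, given public information, that score $x$ has not been beaten by tick $t$. These functions are continuous and nondecreasing, and tend to $1$ as $x\to\infty$. Put

$$K_t(x)=E_t[V\,G_{t+1}(x)\cdots G_H(x)],\qquad J_t=G_tK_t,\qquad W_t=Q_tK_t.$$

Then $K_{t-1}=E_{t-1}J_t$. The value of holding score $x$ is $W_t(x)=E_t[VQ_H(x)]$, which is a martingale in $t$.

**Definition 1 (Equilibrium).** An entry plan is an *equilibrium* if $W_t(S(t,b))\le b$ for every $t$ and $b>0$, with equality for $\mu_t$-almost every $b$.

The *start* $T$ of an equilibrium is the first tick with $\mu_t\ne0$, or $\infty$ if there is none. Its *loss* is the expected loss of the counterparty,

$$L=E\big[V\,(1-Q_H(-\infty))\big].$$

### 2.2 Race-Proofness

A player who is $k$ ticks faster than the others can base a transaction with timestamp $t$ on $\mathcal F_{t+k}$. Suppose such speed can be rented after seeing the news, as in the ex-post model of [1], at $\lambda$ per tick. The next property says that renting it never pays.

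**Definition 2 (Race-proofness).** An equilibrium is *$\lambda$-race-proof* if

$$W_u(S(t,b))-b\le\lambda(u-t)\qquad\text{for all }t\le u\le H\text{ and }b>0.$$

### 2.3 Properties of Every Equilibrium

Let $X_t=\inf\{x:Q_t(x)=1\}$ be the highest score in use by tick $t$, so that $X_t=-\infty$ for $t<T$. Call $t$ a *record* if $X_t>X_{t-1}$. At a record, let $\beta_t>0$ be the top of the support of $\mu_t$.

**Lemma 3.** *In every equilibrium of every policy:*

1. *$K_t$ and $J_t$ are nondecreasing and at most $V_t$.*
2. *At a record, $W_t(X_t)=J_t(X_t)=K_t(X_t)=\beta_t$.*
3. *The expected sum of all bids is $L$, and $L=V_0+E[V^-Q_H(-\infty)]$, where $V^-=\max(-V,0)$.*
4. *If a stopping time $\tau$ satisfies $\tau\le T$, then $L\ge E[V_\tau;\tau\le H]$.*

*Proof.* (1) The function $K_H=V$ is constant. Suppose $K_t$ is nondecreasing. Bids at tick $t$ break even, so they avoid the lower half-line where $K_t\le0$, and $G_t$ is constant there. Elsewhere both factors of $J_t$ are nonnegative and nondecreasing. Hence $J_t$ is nondecreasing, and so is $K_{t-1}$. Both $K_t$ and $J_t$ tend to $V_t$ as $x\to\infty$. In particular, bids at tick $t$ are at most $V_t$.

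(2) Choose break-even bids increasing to $\beta_t$. Their scores tend to $X_t$. Now use continuity and $Q_t(X_t)=1$.

(3) The intensities are atomless, so

$$\sum_t\int Q_H(S(t,b))\,\mu_t(db)=1-Q_H(-\infty).$$

Multiply by $V$, take expectations, and use the break-even condition. This gives the first claim. If $Q_H(-\infty)>0$, then $V\le0$, since otherwise a small bid at tick $H$ would be profitable. This gives the second.

(4) If $\tau=\infty$, then $Q_H(-\infty)=1$. By (3),

$$L\ge V_0-E[V;\tau=\infty]=E[V_\tau;\tau\le H].\qquad\blacksquare$$

**Discussion.** If $V\ge0$, total spending is $V_0$ under every policy, which mirrors the equivalence in [1]. If the trade can turn bad, spending exceeds $V_0$ by the expected downside that the players avoid. That amount depends on the policy.

## 3 TimeBoost Description

Let $S(t,b)=\pi(b)-t$, where $\pi$ is continuous and strictly increasing, $\pi(0)=0$, and $g=\sup\pi\le\infty$. The choice in [1] is $\pi(b)=gb/(b+c)$. *Linear TimeBoost* uses $\pi(b)=b/\lambda$.

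**The price of a score.** Let $C=\pi^{-1}$, extended by $0$ on $(-\infty,0]$ and by $\infty$ on $[g,\infty)$. At tick $t$, score $x$ costs $p_t(x)=C(x+t)$.

**The value of the lead.** Starting from $D_H(x)=V$, define backwards

$$z_t=\sup\{x>-t:D_t(x)\ge p_t(x)\},\qquad
\hat D_t(x)=\begin{cases}p_t(x),&x\le z_t,\\ D_t(x),&x>z_t,\end{cases}\qquad
D_{t-1}=E_{t-1}\hat D_t,$$

with $\sup\emptyset=-\infty$. Intuitively, $D_t(x)$ is the value of leading with score $x$ after tick $t$. Competition at tick $t$ sets the value of every score up to $z_t$ equal to its price.

By induction, $D_t$ and $\hat D_t$ are continuous, nondecreasing and at most $V_t$, and $D_t(z_t)=p_t(z_t)$ whenever $z_t>-\infty$. Also,

$$\min(p_t,D_t)\le\hat D_t\le p_t\qquad\text{on }(-t,\infty).\tag{1}$$

Let $T^\pi$ be the first tick with $z_t>-\infty$, and put $L^\pi=E[V_{T^\pi};T^\pi\le H]$.

**The option to overtake.** For $b\in[0,\infty]$, let $A_H(b)=V$, and for $t<H$ let

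$$A_t(b)=\min_{t<\tau\le H}E_t\min\{V_\tau,\ b+\lambda(\tau-t)\},$$

where $\tau$ ranges over stopping times. Put $B_t(b)=\min\{b,A_t(b)\}$. Both $A_t(b)$ and $b-A_t(b)$ are nondecreasing in $b$. Since $A_{t+1}\le V_{t+1}$, dynamic programming gives

$$A_t(b)=E_tB_{t+1}(b+\lambda).\tag{2}$$

Let $T_\lambda$ be the first tick with $A_t(0)>0$. Equivalently, it is the first tick at which

$$V_t>\max_{t<\tau\le H}E_t\big(V_\tau-\lambda(\tau-t)\big)^+,$$

where the right side is $0$ at $t=H$. The right side is the value of an American option whose strike starts at zero and rises by $\lambda$ per tick. Put $L_\lambda=E[V_{T_\lambda};T_\lambda\le H]$.

**Lemma 4.** *We have $A_t(0)>0$ if and only if $A_t(b)\ge b$ for some $b>0$. For linear TimeBoost, $T^\pi=T_\lambda$. For concave $\pi$ with $\pi'(0)=1/\lambda$, we have $T^\pi\le T_\lambda$.*

*Proof.* If $A_t(0)>0$, take $b=A_t(0)$. Suppose instead that $A_t(0)\le0$. The case $t=H$ is immediate. Otherwise let $\tau$ attain $A_t(0)$. Then $V_\tau\le0$ with positive probability, and on this event raising $b$ does not change the minimum. Hence $A_t(b)<A_t(0)+b\le b$ for all $b>0$.

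In the linear case we show backwards that $D_t(x)=A_t(p_t(x))$ for $x\ge-t$. Given this at tick $t+1$, the monotonicity of $b-A_{t+1}(b)$ yields $\hat D_{t+1}(x)=B_{t+1}(p_{t+1}(x))$. Since $p_{t+1}(x)=p_t(x)+\lambda$, equation (2) completes the step.

In the concave case, $p_{t+1}(x)\ge p_t(x)+\lambda$ for $x\ge-t$. Induction with (1) and (2) gives $D_t(x)\ge A_t(p_t(x))$. Both claims about $T^\pi$ now follow from the first sentence of the lemma. ∎

**Analysis organization.** Section 4 shows that this recursion governs TimeBoost and evaluates it for random walks. Section 5 compares TimeBoost with all other policies.

## 4 Analysis of TimeBoost

### 4.1 General Value Processes

Put $Z_t=\max(z_0,\dots,z_t)$ and $Z_{-1}=-\infty$. Consider the plan with $\mu_t=0$ when $Z_t=Z_{t-1}$, and otherwise

$$\mu_t(db)=\frac{db}{b}\quad\text{on }\big(p_t(Z_{t-1}),\ p_t(Z_t)\big).\tag{3}$$

Under this plan, new players bid only for scores above all those already in use.

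**Theorem 5.** *Fix a value process and $\bar v>0$ with $V\le\bar v$.*

1. *For every $\pi$, every equilibrium has $T\ge T^\pi$ and $L\ge L^\pi$.*
2. *If $\log C$ is concave on $(0,\pi(\bar v)]$, then (3) is an equilibrium. Whenever $T^\pi\le H$, a transaction is almost surely sent at $T^\pi$. Thus $T=T^\pi$ and $L=L^\pi$.*
3. *For linear TimeBoost, (3) is the only equilibrium.*

*Proof.* See Section 4.1.1. ∎

For $\pi(b)=gb/(b+c)$ we have $C(s)=cs/(g-s)$ and $(\log C)''=(g-s)^{-2}-s^{-2}$. This is nonpositive for $s\le g/2=\pi(c)$. Part 2 therefore applies whenever $V\le c$. The normalization in [1] is $c=1$ with values at most $1$.

#### 4.1.1 Proofs

*Proof of Theorem 5(1).* We show backwards that $K_t\le D_t$ on $[X_t,\infty)$. This is clear at $t=H$. Assume it at $t$. If $t$ is a record, Lemma 3 gives

$$p_t(X_t)=\beta_t=K_t(X_t)\le D_t(X_t).$$

Hence in all cases

$$X_t\le\max(X_{t-1},z_t).\tag{4}$$

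Let $x\ge X_{t-1}$. Then $J_t(x)=W_t(x)\le p_t(x)$. For $x>-t$ this is the equilibrium condition, and for $x\le-t$ it follows from the monotonicity of $J_t$. If also $x>z_t$, then $x\ge X_t$, so $J_t(x)=K_t(x)\le D_t(x)$.

Thus $J_t\le\hat D_t$ on $[X_{t-1},\infty)$, and taking $E_{t-1}$ completes the induction. By (4), $T\ge T^\pi$. Lemma 3(4) gives the bound on the loss. ∎

*Proof of Theorem 5(2).* If $Z_t>Z_{t-1}$, then

$$G_t(x)=\frac{p_t(\max(x,Z_{t-1}))}{p_t(Z_t)}\qquad\text{for }x\le Z_t,$$

and $G_t=1$ above $Z_t$. We claim that $K_t(x)=D_t(\max(x,Z_t))$. This holds at $H$. Given it at $t$, we obtain

$$J_t(x)=\hat D_t(\max(x,Z_{t-1})).$$

Indeed, if $Z_t>Z_{t-1}$, use the formula for $G_t$ and $D_t(Z_t)=p_t(Z_t)$. Otherwise use $G_t=1$ and $z_t\le Z_{t-1}$. Taking $E_{t-1}$ proves the claim.

It follows that the bids in (3) break even, and that $W_t=D_t<p_t$ above $\max(Z_t,-t)$. It remains to show that lower scores never become profitable again.

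Let $t\ge T^\pi$ and $\bar p_t=\min(p_t,\bar v)$. The function $\min(C,\bar v)$ is log-concave on $(0,\infty)$. Hence, for $w\le t$, the ratio $\bar p_w/\bar p_t$ is nondecreasing on $(-w,\infty)$. Now $Q_t$ vanishes up to $-T^\pi$. The interval $(-T^\pi,Z_t]$ is partitioned into the score intervals used at ticks $w\le t$, and on each of them $Q_t$ is a constant multiple of $\bar p_w$. By continuity, $Q_t/\bar p_t$ is nondecreasing on $(-t,Z_t]$. That is,

$$Q_t(x)\le Q_t(y)\,\frac{\bar p_t(x)}{\bar p_t(y)}\qquad\text{for }-t<x\le y\le Z_t.\tag{5}$$

Since $Z_t\ge z_t$ and $D_t\le\bar v$, we have $D_t(Z_t)\le\bar p_t(Z_t)$. Taking $y=Z_t$ in (5) gives $W_t(x)=Q_t(x)D_t(Z_t)\le p_t(x)$, as required.

Finally, the interval in (3) starts at zero at tick $T^\pi$. The intensity is then infinite, so a transaction is sent almost surely. ∎

*Proof of Theorem 5(3).* Here $p_t(x)=\lambda(x+t)^+$. Fix an equilibrium.

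*Step 1: regularity.* Let $x>-t$ lie in the support of the scores sent at tick $t$. Then $W_t(x)=p_t(x)>0$. For $y>x$, the bounds $K_t(y)\ge K_t(x)$ and $W_t(y)\le p_t(y)$ give

$$\frac{G_t(y)}{G_t(x)}\le\frac{Q_t(y)}{Q_t(x)}\le\frac{y+t}{x+t}.$$

The outer inequality extends to all $-t<x<y$: pass to the first support point in $[x,y]$, if there is one. So $G_t$ is locally Lipschitz on $(-t,\infty)$. It is also continuous, monotone and constant below $-t$. Hence all $G_t$, $Q_t$, $K_t$ and $W_t$ are absolutely continuous.

Below we consider only noninteger $x$ at which every $G_u$ is differentiable, at every history. This excludes a null set. If $G_u'(x)>0$, then $W_u-p_u$ attains its maximum $0$ over $(-u,\infty)$ at $x$. Therefore $W_u(x)=p_u(x)$ and $W_u'(x)=\lambda$.

*Step 2: an identity.* Fix a history at tick $t$ with $Q_t(x)>0$, and put $q=Q_t'(x)/Q_t(x)$. Let $\rho$ be the first $u>t$ with $G_u'(x)>0$. The process $W_u'(x)-qW_u(x)$, $u\ge t$, is a martingale, and its final value is zero on $\{\rho=\infty\}$. Optional stopping gives

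$$W_t'(x)-qW_t(x)=E_t\big[\lambda-q\,p_\rho(x);\ \rho\le H\big].\tag{6}$$

The left side equals $Q_t(x)K_t'(x)$, so it is nonnegative.

*Step 3: no score is used twice.* Suppose $G_t'(x)>0$. Then $q>0$, and the left side of (6) is $\lambda-qp_t(x)\ge0$. Since $p_\rho(x)>p_t(x)$, the right side would be strictly smaller if $P_t(\rho\le H)>0$. Hence $\rho=\infty$ surely, and (6) gives $q=1/(x+t)$.

*Step 4: there are no gaps.* Let $\ell=\max(X_{t-1},-t)$. For $x>\ell$ we have $Q_t(x)=G_t(x)>0$. Either $G_t'(x)>0$ and $W_t'(x)=\lambda$, or $q=0$ and (6) gives $W_t'(x)=\lambda P_t(\rho\le H)$. So $W_t-p_t$ is nonincreasing and nonpositive on $(\ell,\infty)$. Its zero set there is empty or an interval $(\ell,y]$.

Inside such an interval, $W_t'=\lambda$. If $G_t'(x)=0$ there, then $\rho\le H$ surely, and $W_t(x)=E_tp_\rho(x)>p_t(x)$. This is a contradiction. Therefore $G_t'/G_t=1/(x+t)$ almost everywhere on $(\ell,y)$, and $y=X_t$. In all cases, $W_t<p_t$ above $\max(X_t,-t)$.

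It follows that $Q_T$ vanishes up to $-T$, so no later bid uses those scores. For $t>T$, almost every score in $(-T,X_{t-1})$ was used earlier, so by Step 3 it is not used at tick $t$. The equilibrium therefore has the form (3), with $X$ in place of $Z$.

*Step 5: $X=Z$.* We show backwards that $K_t=D_t$ on $[X_t,\infty)$. Given this at $t$, Step 4 implies $z_t\le X_t$. With (4), we get $X_t=\max(X_{t-1},z_t)$. At a record, $J_t=p_t$ between $X_{t-1}$ and $X_t=z_t$. In all cases, $J_t=D_t$ from $X_t$ onwards. Hence $J_t=\hat D_t$ on $[X_{t-1},\infty)$, which completes the induction. ∎

**Remark (Finalization).** Linear TimeBoost has $g=\infty$, but bids above $\bar v$ always lose money. We may therefore bend $\pi$ above $\bar v$ to obtain any finite $g>\bar v/\lambda$. This changes neither the equilibrium nor its race-proofness.

Publishing finalized transactions does not disturb (3) either. The scores that are final at tick $t$ are those at least $y=g-t$. If $y\ge Z_t$, there is nothing to publish. Otherwise entry has ended, and by (5) a player who sees the opportunity still open wins at score $x$ with probability at most $p_t(x)/\bar v$.

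### 4.2 Random Walks

Let $V_t=V_0+\xi_1+\dots+\xi_t$, with its natural filtration. The steps are i.i.d. and finitely supported, with mean zero, variance $\sigma^2>0$ and $|\xi_i|\le\delta$. We call the walk *simple* if $\xi_i=\pm\sigma$. Define

$$\theta=E\sup_{k\ge0}\,(\xi_1+\dots+\xi_k-\lambda k).$$

This is the expected gain from backdating a trade to the best past price, at a charge of $\lambda$ per tick.

**Proposition 6.** *There are thresholds $0=\theta_0\le\theta_1\le\cdots$, converging to $\theta$, such that $T_\lambda$ is the first tick with $V_t>\theta_{H-t}$. Moreover,*

$$\frac{\sigma^2}{2\lambda}-\frac\delta2\le\theta\le\frac{\sigma^2}{2\lambda}.$$

*If $V_0=0$, then $L_\lambda\le\theta+\delta$ for every $H$, and $\liminf_{H\to\infty}L_\lambda\ge\theta$.*

*Proof.* See Section 4.2.1. ∎

If ticks have length $h$ and the walk approximates a Brownian motion, then $\sigma^2$ and $\lambda$ both scale with $h$, while $\delta\to0$. The band $\sigma^2/(2\lambda)$ thus persists as prices become continuous. Halving the price of time doubles total spending.

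The next result shows that a bounded boost function also creates a band.

**Proposition 7.** *Let $\pi$ be concave and differentiable. Let $a$ be a positive multiple of $\sigma$ with*

$$a\le\tfrac38\,\sigma^2\pi'(a).$$

*Suppose that $V_t$ starts at zero and moves as a simple random walk until the first tick $\rho$ at which it equals $a$. Then in every equilibrium, no transaction is sent at a tick $t<\rho$ with $t\le H-\pi(a)$.*

*Proof.* See Section 4.2.1. ∎

**Example 8.** Take $\pi(b)=gb/(b+1)$ and a simple walk from zero that is absorbed at $1$, with $1/\sigma$ an integer. An equilibrium exists by Theorem 5. If $\sigma^2g\ge11$, Proposition 7 applies with $a=1$. Outside the last $g/2$ ticks, nobody trades until the opportunity reaches its largest possible value. Large $g$ is the regime in which [1] captures nearly all spending through bids.

#### 4.2.1 Proofs

*Proof of Proposition 6.* Put $Y_k=\xi_1+\dots+\xi_k-\lambda k$ and $M=\sup_kY_k$. The steps of $Y$ are bounded and have negative mean, so $M$ has finite moments. Let $U=Y_1+M'$, where $M'$ is an independent copy of $M$. Then $U^+$ has the law of $M$.

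Following [12], compare the first two moments of $U=U^+-U^-$. This gives

$$EU^-=\lambda,\qquad 2\lambda\theta=\sigma^2-\operatorname{Var}(U^-).$$

Since $0\le U^-\le\delta+\lambda$, the variance is at most $\delta\lambda$. The bounds on $\theta$ follow.

Let $\varphi_0=0$ and $\varphi_k(y)=\max_{1\le\tau\le k}E(y+Y_\tau)^+$. Then $A_t(0)=V_t-\varphi_{H-t}(V_t)$. The function $y-\varphi_k(y)$ is continuous and nondecreasing. So it is positive exactly above $\theta_k:=\sup\{y:y\le\varphi_k(y)\}$, and $\theta_k$ is nondecreasing in $k$.

The theorem of [11] states that, for a random walk with negative drift and $EM<\infty$,

$$\sup_{\tau\ge0}E(y+Y_\tau)^+=E(y+M-EM)^+.$$

Conditioning on the first step, we see that $\varphi_k(y)$ increases to $\varphi(y)=E(y-\theta+U)^+$. We have $\varphi(\theta)=\theta$. Since $U<0$ with positive probability, $|\varphi(y)-\theta|<|y-\theta|$ for $y\ne\theta$. Thus $\varphi(y)>y$ below $\theta$ and $\varphi(y)<y$ above it. Hence $\theta_k\uparrow\theta$.

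If $V_0=0$, then $0<V_{T_\lambda}\le\theta+\delta$ whenever $T_\lambda\le H$. For fixed $k$, the walk exceeds $\theta$ by tick $H-k$ with probability tending to one. On that event $V_{T_\lambda}>\theta_k$. Letting $H\to\infty$ and then $k\to\infty$ proves the last claim. ∎

*Proof of Proposition 7.* Let $\eta$ be the time a simple walk takes to rise one step. We first check that

$$E\min(\eta,r)<\sqrt{8r/3}\qquad\text{for }r>0.\tag{7}$$

For $m\ge1$ and $s\in[2m-1,2m+1)$,

$$P(\eta>s)=\binom{2m}{m}4^{-m}<(3m)^{-1/2}.$$

By convexity, the last quantity is at most the average of $\sqrt{2/(3s)}$ over that interval. On $[0,1]$ this function has integral greater than $1$. Integrating proves (7) for $r\le1$ and at odd integers. Between consecutive odd integers, the left side is affine and the right side is concave, so (7) holds throughout.

We now show backwards in $u$ that

$$D_u(x)<p_u(x)\qquad\text{whenever }u<\rho,\ \ x>-u,\ \ x\ge\pi(a)-H.\tag{8}$$

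Put $b=p_u(x)$, and note that $p_H(x)\ge a$. If $b\ge a$, then (8) follows from $D_u\le V_u<a$. This covers $u=H$.

Suppose $b<a$. At ticks $w$ with $u<w<\rho$, the induction hypothesis applies to all scores at least $x$. Thus $z_w<x$ and $\hat D_w(x)=D_w(x)$. Using $\hat D_w\le\min(V_w,p_w)$ at $w=\min(\rho,H)$, we obtain

$$D_u(x)\le V_u-E_u\big[(a-p_\rho(x))^+;\ \rho\le H\big].$$

Put $\lambda=1/\pi'(a)$ and $r=(a-b)/\lambda$. Convexity of $C$ gives $\min(p_w(x),a)\le b+\lambda(w-u)$. Taking $w=H$ shows that $r\le H-u$. Hence

$$D_u(x)\le V_u-(a-b)+\lambda\,E_u\min(\rho-u,r).$$

The time needed to rise $k=(a-V_u)/\sigma$ steps is a sum of $k$ copies of $\eta$. By (7), the last term is less than

$$k\sqrt{8\lambda(a-b)/3}\le k\sigma=a-V_u.$$

This proves (8). Consequently $z_t=-\infty$ for all $t<\rho$ with $t\le H-\pi(a)$, and Theorem 5(1) applies. ∎

## 5 Analysis of General Score-Based Policies

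One might hope to avoid the band with another score, perhaps one that depends on the clock or is tuned to the value process. We show that no score can do so while deterring speed equally well.

### 5.1 Ex-Post Value of Speed

**Theorem 9 (Optimality of linear TimeBoost).** *Fix any value process and $\lambda>0$.*

1. *The equilibrium of linear TimeBoost is $\lambda$-race-proof. It has start $T_\lambda$ and loss $L_\lambda$.*
2. *Every $\lambda$-race-proof equilibrium of every policy has $T\ge T_\lambda$ on every path, and $L\ge L_\lambda$.*

*Proof.* See Section 5.3. ∎

For a random walk from zero and a long horizon, the least loss compatible with $\lambda$-race-proofness is therefore $\sigma^2/(2\lambda)$, up to one step. The optimal policy does not need to know the volatility.

The original boost function lies between two of these optimal policies.

**Corollary 10.** *Let $\pi(b)=gb/(b+c)$ and $V\le c$. Every equilibrium is $(4c/g)$-race-proof, and $T_{4c/g}\le T^\pi\le T_{c/g}$.*

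*Proof.* For $x=S(t,b)$ and $u\ge t$, we have $W_u(x)\le\min(p_u(x),c)$. The function $\min(C,c)$ has Lipschitz constant $C'(g/2)=4c/g$, which gives race-proofness. The lower bound follows by applying Theorem 9 to the equilibrium (3). The upper bound is Lemma 4. ∎

### 5.2 Ex-Ante Value of Speed

If speed must be bought in advance, only its average value matters. Let $\Gamma_k$ be the supremum of the expected profits of one additional player who is $k$ ticks faster and sends one transaction. Race-proofness implies $\Gamma_k\le\lambda k$. This weaker requirement already forces a loss of the same order.

**Proposition 11.** *In every equilibrium of every policy, $L\ge\frac12EV_k^+-\Gamma_k$ for all $k\le H$.*

*In particular, consider a simple walk from zero, with $\lambda\le\sigma/14$ and $H\ge\sigma^2/(192\lambda^2)$. If $\Gamma_k\le\lambda k$ for all $k\le H$, then $L\ge\sigma^2/(250\lambda)$.*

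*Proof.* See Section 5.3. ∎

### 5.3 Proofs

*Proof of Theorem 9.* Under linear TimeBoost, $S(t,b)=S(u,b+\lambda(u-t))$. Race-proofness is then the equilibrium inequality at tick $u$. Theorem 5 and Lemma 4 give the start and the loss.

Now fix any $\lambda$-race-proof equilibrium. We show by backward induction on $t$ that

$$\beta_t\le A_t(\beta_t)\qquad\text{at every record }t.\tag{9}$$

At $t=H$, Lemma 3 gives $\beta_H=V=A_H(\beta_H)$. Fix a record $t<H$, and put $x=X_t$ and $b_u=\beta_t+\lambda(u-t)$. Applying race-proofness to bids increasing to $\beta_t$ gives

$$W_u(x)\le b_u\qquad\text{for }u\ge t.\tag{10}$$

We claim that $W_u(x)\le B_u(b_u)$ at every later history with no record strictly between $t$ and $u$. We use a second backward induction, on $u$.

Suppose $u$ is not a record. If $u=H$, then $W_u(x)=V=A_H(b_H)$. Otherwise the inner hypothesis and (2) give

$$W_u(x)=E_uW_{u+1}(x)\le E_uB_{u+1}(b_u+\lambda)=A_u(b_u).$$

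Together with (10), this proves the claim in this case.

Suppose $u$ is a record. Since $Q_{u-1}(x)=1$, Lemma 3 gives

$$W_u(x)=J_u(x)\le J_u(X_u)=\beta_u.$$

So $W_u(x)\le m:=\min(\beta_u,b_u)$. The outer hypothesis gives $\beta_u\le A_u(\beta_u)$. Since $b-A_u(b)$ is nondecreasing, also $m\le A_u(m)$. Therefore

$$W_u(x)\le m=B_u(m)\le B_u(b_u),$$

which proves the claim.

Taking $u=t+1$ and using (2), we get $\beta_t=E_tW_{t+1}(x)\le A_t(\beta_t)$. This is (9). The start $T$, when finite, is a record. Lemma 4 then gives $T\ge T_\lambda$, and Lemma 3(4) gives $L\ge L_\lambda$. ∎

*Proof of Proposition 11.* Let $R_k=E_k\sum_{u>k}\int b\,\mu_u(db)$ be the expected sum of bids after tick $k$. We first show that

$$W_k(x)\ge Q_k(x)V_k-R_k.\tag{11}$$

Put $G=G_{k+1}\cdots G_H$. Expanding $1-G(x)$ as in Lemma 3(3) gives

$$Q_k(x)V_k-W_k(x)=\sum_{u>k}E_k\int_{S(u,b)>x}Q_k(x)\,E_u\big[VG(S(u,b))\big]\,\mu_u(db).$$

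For a break-even bid with score $y>x$, we have $Q_k(y)E_u[VG(y)]=b>0$ and $Q_k(x)\le Q_k(y)$. The integrand is thus at most $b$, which proves (11).

The fast player knows $\mathcal F_k$ when choosing a transaction with timestamp $0$, and so knows $\mu_0,\dots,\mu_k$. If $V_k>0$, it draws an independent copy of the transactions of these ticks and sends the best one. If the copy is empty, it sends an arbitrarily small bid.

By symmetry, its score $x$ satisfies $E_kQ_k(x)\ge\frac12$. Its expected bid is at most $\sum_{t\le k}\int b\,\mu_t(db)$, plus an arbitrarily small amount. By (11) and Lemma 3(3), $\Gamma_k\ge\frac12EV_k^+-L$.

For a simple walk from zero, $EV_k^2=\sigma^2k$ and $EV_k^4\le3\sigma^4k^2$. Hölder's inequality gives

$$EV_k^+=\tfrac12E|V_k|\ge\sigma\sqrt{k/12}.\tag{12}$$

So $L\ge\sigma\sqrt{k/48}-\lambda k$. The right side increases up to $k^*=\sigma^2/(192\lambda^2)\ge1$, and exceeds $\sigma^2/(250\lambda)$ at $k^*/2$. Take $k=\lfloor k^*\rfloor$. ∎

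## 6 Comparison of TimeBoost with FCFS and Pure Bidding

A pure bidding policy with batches of $g$ ticks has the score $b/(1+b)-\lceil t/g\rceil$. Assume that $g$ divides $H$. Let $T$ be the first multiple of $g$ with $V_T>0$, let $\mu_T(db)=db/b$ on $(0,V_T)$, and let there be no other entry.

This is an equilibrium. Bids in batches after $T$ never win. A bid $b$ in any other batch, closing at tick $u$, is worth $\min(b,V_u)\le b$ at that tick. Two cases are of interest.

1. **FCFS.** The case $g=1$ is FCFS with ties broken by bid. For a random walk from zero, the loss is at most $\delta$. In the Brownian scaling this vanishes. All the revenue of linear TimeBoost in that limit therefore comes from arbitrage that FCFS would not have allowed to build up.
2. **Longer batches.** For a simple walk from zero, (12) gives $L\ge EV_g^+\ge\sigma\sqrt{g/12}$. Yet a player who is one tick faster can bid $V_T$ at the close and win surely, knowing that the next step is upward. This earns $\sigma$. If $H>g$, the equilibrium is thus not $\lambda$-race-proof for any $\lambda<\sigma$, however long the batch. This is a last-mover advantage of the kind studied in [3].

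For the same walk and $g\ge40$, linear TimeBoost with $\lambda=4\sigma/\sqrt g$ has loss at most $\sigma\sqrt g/8+\sigma$, which is below the batch loss. It also reduces the largest value of one tick of speed by a factor of at least $\sqrt g/4$. This supports the preference for TimeBoost over batching expressed in [1], although the comparison does not hold finalization time fixed.

## 7 Discussion on Repeated Bids and Cancellations

Our exact results assume Poisson entry and one irrevocable transaction per player. In practice a player may bid again, or neutralize its own transaction by placing another ahead of it. We do not determine the equilibria of that game. However, the order of total spending follows from one condition: an outsider cannot profit.

**Proposition 12.** *Let $\pi$ be concave and let $V_t$ be a simple walk from zero. Allow any population of players to send any number of transactions, whose effects may depend on the transactions ordered before them. Assume that $V_t$ remains a martingale given the transactions sent so far, and that an outsider cannot profit from one additional sealed transaction.*

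*If an integer $1\le k\le H$ satisfies $C(2k)\le\sigma\sqrt k/6$, then the expected sum of bids is at least $C(k)/300$.*

*Proof.* Let the outsider bid $C(2k)$ at tick $k$ whenever $V_k>0$. Its score is $k$. Let $I_t$ indicate that the opportunity would be taken if we executed just those transactions sent by tick $t$ that rank ahead of this bid. Put $I_{-1}=0$. Since the outsider cannot profit, (12) gives

$$E[VI_H;V_k>0]\ge EV_k^+-\tfrac12C(2k)\ge\sigma\sqrt k/5.$$

Write the expected sum of bids as $\varepsilon C(k)$, and put $k_j=\min(2^jk,H)$. A change in $I$ at tick $t$ requires a bid of at least $C(k+t)$. Convexity of $C$ and Markov's inequality give

$$P(I_k=1)\le\varepsilon,\qquad P(I_{k_{j+1}}\ne I_{k_j})\le2^{-j}\varepsilon.$$

By the martingale property,

$$E[VI_H;V_k>0]=E[V_kI_k;V_k>0]+\sum_{j\ge0}E\big[V_{k_{j+1}}(I_{k_{j+1}}-I_{k_j});V_k>0\big].$$

Hölder's inequality and $EV_t^4\le3\sigma^4t^2$ bound this by

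$$3^{1/4}\sigma\sqrt k\,\varepsilon^{3/4}\Big(1+\sqrt2\sum_{j\ge0}2^{-j/4}\Big)\le14\,\sigma\sqrt k\,\varepsilon^{3/4}.$$

Hence $\varepsilon\ge70^{-4/3}>1/300$. ∎

For linear TimeBoost with $\lambda\le\sigma/12$, take $k=\lfloor\sigma^2/(144\lambda^2)\rfloor$. If $H\ge k$, expected bids are at least an absolute constant times $\sigma^2/\lambda$. If the players at least break even in aggregate, the counterparty loses that much as well. We have not optimized the constant.

## 8 Conclusion

Selling time also sells the information that arrives during that time. With free entry and irrevocable bids, this can delay arbitrage and increase the counterparty's loss. In our model that cost cannot be avoided by a better score: among score-based policies that cap the ex-post value of speed at $\lambda$ per tick, linear TimeBoost starts trading first and loses least.

Three questions remain open: existence of equilibrium outside the log-concave range, uniqueness for nonlinear boost functions, and the exact loss when cancellations are allowed.
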